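# Convex domination of particle filters by independent samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a particle filter is routinely treated as an independent sample from the posterior distribution, although the particles are dependent, may coincide and do not have the posterior law. We prove a nonasymptotic comparison theorem that justifies this practice in every seminorm. Outside an event of exponentially small probability, the output of the bootstrap filter with $N$ particles is the normalization of a random measure that is dominated, in the convex order, by about $n$ exact independent posterior draws with independent exponential weights. The transition kernels are arbitrary and the theorem also holds on the path space. The sample size $n$ is explicit and optimal up to a universal factor. It is of order $N/t$ for a class of models that need not forget their initial condition, and the comparison for the filter at time $t$ holds with $n=N$, uniformly in $t$, under the usual multistep mixing assumption. We also prove a converse inequality. As applications, we obtain the classical rates for kernel estimates of filtering and smoothing densities, and we show that a class of functions obeys the uniform central limit theorem for the particles if, and only if, it does so for independent samples.

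## 1. Introduction

### 1.1. Background

Let $\{X_t\}_{t\ge0}$ be a Markov chain observed through noisy measurements $\{Y_t\}_{t\ge1}$, and let $\pi_t$ be the conditional law of $X_t$ given $Y_{1:t}$. A particle filter [18] replaces $\pi_t$ by the empirical measure $\pi_t^N$ of $N$ interacting points. The basic guarantee for this approximation concerns one bounded test function at a time [9]:

$$\big\|(f,\pi_t^N)-(f,\pi_t)\big\|_p\le \frac{c_t\|f\|_\infty}{\sqrt N}.\tag{1.1}$$

In applications the particles are used for much more, for instance to estimate densities, modes and quantiles. For independent samples these uses are covered by the theory of empirical processes. Crisan and Míguez [8] stressed that this theory does not apply to particles, and they based their analysis of kernel density estimators on (1.1) instead. The price is a loss in the rates. Their uniform error bound in dimension $d$ is of order $N^{-(1-\varepsilon)/(4d+2)}$, and its dependence on $t$ is not controlled.

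Other results deal with one loss function, or one family of test functions, at a time. Total variation bounds for smoothed particle filters were obtained in [21] and [20]. Coufal [6] recovered the classical order of the mean integrated square error by Fourier analysis. Del Moral and Ledoux [13] proved uniform laws of large numbers and uniform central limit theorems under conditions on uniform covering numbers, and concentration inequalities under such conditions appear in [11]. Del Moral and Gerber [10] have recently obtained bounds in Kolmogorov distance over long time horizons. Particles have also been coupled with independent draws when the mutation kernels mix rapidly [23].

The general question remains: is the error of a particle filter always comparable with the error of an independent sample? It cannot be settled by showing that the two laws are close. Resampling creates ties, and degenerate noise confines siblings to common submanifolds, so the law of the $N$ particles is often almost singular with respect to (w.r.t.) every product of nonatomic laws.

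### 1.2. Contributions

We answer the question by a comparison in the convex order. Let $Z_1,Z_2,\dots$ be independent draws from $\pi_t$, let $e_1,e_2,\dots$ be standard exponential variables and let $K$ be a Poisson variable with mean $n$. Our main result, Theorem 3.1, implies that there is an event $\Omega$ of probability at least $1-2(t+1)e^{-n/20}$ such that

$$E\Big[I_\Omega\,\Psi\big(\|\pi_t^N-\pi_t\|_{\mathcal F}\big)\Big]\le E\,\Psi\bigg(\Big\|\frac2n\sum_{j=1}^Ke_j(\delta_{Z_j}-\pi_t)\Big\|_{\mathcal F}\bigg)\tag{1.2}$$

for every countable class $\mathcal F$ of integrable functions and every convex nondecreasing $\Psi\ge0$. Here $n=N/(2\Lambda_t)$, where $\Lambda_t$ is an explicit sum of $t$ likelihood ratios, plus one. The likelihoods must be positive and bounded. Nothing is assumed about the transition kernels, so the theorem covers degenerate noise, static parameters and entire trajectories.

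Three further results complete the picture.

- If the observations are generated by the model, and the likelihoods and the multistep transition kernels have integrable envelopes, then $\Lambda_t$ grows at most linearly in $t$ (Proposition 3.2). No forgetting is required.
- Under multistep mixing, (1.2) holds with $n=N$ and a constant independent of $t$ in place of the factor $2$ (Theorem 4.1).
- In every model, the particles are no better than an independent sample of proportional size (Theorem 4.2).

Moment and tail bounds for empirical processes thus become bounds for particle filters. We obtain the classical rates for kernel estimates of posterior densities and their derivatives, as well as rates in Wasserstein distance. We also replace the entropy conditions of [13] by a necessary and sufficient condition. This is the analogue, for the bootstrap filter, of the theorem of Giné and Zinn [17] for the bootstrap.

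The proof of Theorem 3.1 compares the filter with Feller's branching diffusion [14], and it borrows several ideas. Comparison through semigroups that preserve convexity is used for interacting diffusions in [7], and the convex order of unbiased Monte Carlo estimates is studied in [3]. Stopping a sampler at its $(N+1)$th success is a device of [2, 12]. Ratios like those in $\Lambda_t$ govern the variance of the estimated normalizing constant in [4]. To our knowledge, the domination itself is new.

### 1.3. Organization of the paper

Section 2 describes the model, the algorithm and the weighted samples used for comparison. The main theorem is proved in Section 3. Section 4 contains the time-uniform version, the converse and two examples on sharpness. Applications are given in Section 5 and a summary in Section 6. Two auxiliary lemmas are proved in the appendices.

## 2. Particle filtering

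### 2.1. Notation

- **Measures and integrals.** All state spaces are standard Borel. We write $(f,\mu)=\int f\,d\mu$, and $I_A$ is the indicator of $A$. For a countable class $\mathcal F$ we put $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|(f,\mu)|$.
- **Random variables.** The $L_p$ norm is $\|\cdot\|_p$. The symbols $\sigma_1,\sigma_2,\dots$ denote independent symmetric signs, independent of everything else.
- **Orders.** For random finite measures, $\mu\le_{\rm cx}\mu'$ means that $E\varphi((f,\mu))\le E\varphi((f,\mu'))$ for every $k$, every convex $\varphi:\mathbb R^k\to\mathbb R$ and every $\mathbb R^k$-valued $f$ integrable w.r.t. $E\mu'$. For nonnegative random variables, $A\preceq B$ means that $E\Psi(A)\le E\Psi(B)$ for every convex nondecreasing $\Psi:[0,\infty)\to[0,\infty)$.

We use three standard facts. The first two follow from Jensen's inequality, and the third is [22, Lemma 6.3 and Theorem 4.4].

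- **(O1)** If $A_j\preceq c_jB$ for constants $c_j\ge0$, then $\sum_jA_j\preceq(\sum_jc_j)B$.
- **(O2)** $\|E[\mu\mid\mathcal G]\|_{\mathcal F}\preceq\|\mu\|_{\mathcal F}$. In particular, adding an independent centred term increases the seminorm in the order $\preceq$.
- **(O3)** If the $\mu_i$ are independent and centred, then $\frac12\|\sum\sigma_i\mu_i\|_{\mathcal F}\preceq\|\sum\mu_i\|_{\mathcal F}\preceq2\|\sum\sigma_i\mu_i\|_{\mathcal F}$. For any $\mu_i$ and any $d_i\in[-1,1]$, jointly independent of the signs, $\|\sum\sigma_id_i\mu_i\|_{\mathcal F}\preceq\|\sum\sigma_i\mu_i\|_{\mathcal F}$.

### 2.2. State-space models

The chain $\{X_t\}$ has initial law $\pi_0$ and transition kernels $\tau_t(\cdot\mid x)$. We write $\tau_t\mu=\int\tau_t(\cdot\mid x)\mu(dx)$, and $\tau_{s,u}(\cdot\mid x)$ is the law of $X_u$ given $X_s=x$. Given the chain, the observations are independent with positive densities $g_t(y\mid X_t)$. Except in Proposition 3.2, the observations $y_1,y_2,\dots$ are fixed, and we write $g_t(x)=g_t(y_t\mid x)$. The following assumption is in force throughout.

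**A.1.** Each function $g_t$ is positive and bounded.

The predictive and filtering measures are

$$\xi_t=\tau_t\pi_{t-1},\qquad \pi_t(dx)=w_t(x)\xi_t(dx),\qquad w_t=\frac{g_t}{(g_t,\xi_t)}.$$

For $1\le s\le u$, let

$$q_{s,u}=\sup_x\frac{p(y_{s:u}\mid X_s=x)}{p(y_{s:u}\mid y_{1:s-1})}=\sup_xE\Big[\prod_{v=s}^uw_v(X_v)\,\Big|\,X_s=x\Big],\qquad \Lambda_t=1+\max_{1\le u\le t}\sum_{s=1}^uq_{s,u}.\tag{2.1}$$

These quantities are finite by A.1.

### 2.3. Particle filters

We consider the bootstrap filter with multinomial resampling.

1. *Initialization.* Draw $x_0^{(1)},\dots,x_0^{(N)}$ independently from $\pi_0$.
2. *Recursive step.* At time $t\ge1$:
   - (a) draw $\bar x_t^{(i)}\sim\tau_t(\cdot\mid x_{t-1}^{(i)})$ independently, and let $\bar\pi_t^N$ be the probability measure proportional to $\sum_ig_t(\bar x_t^{(i)})\delta_{\bar x_t^{(i)}}$;
   - (b) draw $x_t^{(1)},\dots,x_t^{(N)}$ independently from $\bar\pi_t^N$, and set $\pi_t^N=\frac1N\sum_i\delta_{x_t^{(i)}}$.

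Put $\bar\pi_0^N=\pi_0$. Given $\bar\pi_0^N,\dots,\bar\pi_{t-1}^N$, the points $\bar x_t^{(i)}$ are i.i.d. with law $\tau_t\bar\pi_{t-1}^N$.

**Remark 2.1.** We may take the trajectory $X_{0:t}$ as the state. Then $\pi_t$ is the joint smoothing distribution, $\pi_t^N$ is the empirical measure of the ancestral lines, and the numbers $q_{s,u}$ do not change.

### 2.4. Weighted independent samples

For a probability measure $\nu$ and a real number $n>0$, define

$$\mathsf B_n(\nu)=\frac1n\sum_{j=1}^Ke_j\delta_{Z_j},\qquad \mathsf R_n(\nu)=\frac1n\sum_{j=1}^Ke_j(\delta_{Z_j}-\nu),$$

where $K$ is Poisson with mean $n$, the $e_j$ are standard exponential, the $Z_j$ have law $\nu$, and all these variables are independent. After normalization, $\mathsf B_n(\nu)$ is the Bayesian bootstrap [25] of $K$ independent draws from $\nu$. Note that $E(f,\mathsf R_n(\nu))^2=2\operatorname{Var}_\nu(f)/n$.

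The next lemma, proved in Appendix A, bounds $\mathsf R_n(\nu)$ in terms of the error of an unweighted sample,

$$\rho(k)=E\Big\|\sum_{j=1}^k(\delta_{Z_j}-\nu)\Big\|_{\mathcal F}.$$

**Lemma 2.1.** *Let $n\ge1$ be an integer and write $R=\|\mathsf R_n(\nu)\|_{\mathcal F}$.*

*(a) If $\rho(k)\le Ak^a+B$ for all $k\ge1$, with $0<a\le1$, then $ER\le An^{a-1}/a+B(1+\log n)/n$.*

*(b) In all cases, $ER\le(2+\log n)\rho(n)/n$.*

*(c) If $\|f\|_\infty\le b$ and $\operatorname{Var}_\nu(f)\le v$ for all $f\in\mathcal F$, then, for $p\ge1$ and a universal constant $C$,*

$$\|R\|_p\le C\Big(ER+\sqrt{\frac{pv}n}+\frac{pb\log(n+1)}n\Big).$$

For $a>0$, let $\{S_a(m)\}_{m\ge0}$ be the compound Poisson process with jump rate $1/a$ and exponential jumps of mean $a$, and put $S_0(m)=m$. Then

$$Ee^{-\lambda S_a(m)}=\exp\Big(-\frac{m\lambda}{1+a\lambda}\Big).\tag{2.2}$$

These are the transition laws of Feller's diffusion. The total mass of $\mathsf B_n(\nu)$ has the law of $S_{1/n}(1)$. The following properties are proved in Appendix B.

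**Lemma 2.2.** *Let $a>0$ and $b\ge0$.*

*(a) For independent processes, $S_b(S_a(m))$ has the law of $S_{a+b}(m)$.*

*(b) If $\varphi$ is convex and Lipschitz, then $m\mapsto E\varphi(S_b(m))$ is convex.*

*(c) If $e$ is an independent standard exponential variable, then $S_b(ae)$ is zero with probability $b/(a+b)$, and is otherwise exponential with mean $a+b$.*

*(d) If $E\varphi(M)\le E\varphi(S_{1/n}(1))$ for all convex $\varphi$, then $P\{M>3/2\}$ and $P\{M<1/2\}$ are both at most $e^{-n/20}$.*

## 3. Domination by an independent sample

### 3.1. The comparison theorem

**Theorem 3.1.** *Let $t,N\ge1$ and $0<n\le N/(2\Lambda_t)$. The bootstrap filter can be constructed together with a random finite measure $\gamma$ and an event $\Omega$ such that*

*(a) $\gamma\le_{\rm cx}\mathsf B_n(\pi_t)$;*

*(b) on $\Omega$, we have $(1,\gamma)\ge1/2$ and $\pi_t^N=\gamma/(1,\gamma)$;*

*(c) $P(\Omega^{\mathsf c})\le2(t+1)e^{-n/20}$.*

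*Consequently, for every countable class $\mathcal F\subset L^1(\pi_t)$,*

$$I_\Omega\,\|\pi_t^N-\pi_t\|_{\mathcal F}\preceq2\,\|\mathsf R_n(\pi_t)\|_{\mathcal F}.\tag{3.1}$$

The event $\Omega$ does not depend on $\mathcal F$, while $\mathcal F$ may depend on $N$.

To treat the last resampling like the other steps, we redefine the model at time $t+1$ by $\tau_{t+1}(\cdot\mid x)=\delta_x$ and $g_{t+1}\equiv1$. Then $\pi_{t+1}=\pi_t$, we may identify $\pi_t^N$ with $\bar\pi_{t+1}^N$, and

$$\sum_{s=1}^uq_{s,u}\le\Lambda_t\qquad\text{for }1\le u\le t+1.\tag{3.2}$$

### 3.2. An auxiliary particle system

We define random finite measures $\gamma_0,\dots,\gamma_{t+1}$, starting from $\gamma_0=\pi_0$. Given the past, let $(T_{s,i},z_{s,i})_{i\ge1}$ be a Poisson process with intensity $\mathrm{Leb}_{(0,\infty)}\otimes\tau_s\gamma_{s-1}$, listed in increasing order of the times $T_{s,i}$. Set

$$U_s=\max\{T_{s,N+1},\,N/2\},\qquad \gamma_s=\frac1{U_s}\sum_{i:\,T_{s,i}<U_s}w_s(z_{s,i})\,\delta_{z_{s,i}}.\tag{3.3}$$

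We call the points in this sum the *atoms* of stage $s$. There are exactly $N$ of them unless $T_{s,N+1}<N/2$, in which case there are more and we say that stage $s$ *overflows*. Let $\mathcal G_s$ be the $\sigma$-algebra generated by the first $s$ stages.

The reason for this construction is the following property.

**(T)** Conditionally on $\mathcal G_{s-1}$, on $U_s$ and on the positions of the atoms of stage $s$, listed in uniformly random order, the events that their times fall in $(0,N/2)$ are independent, each with probability $N/(2U_s)$.

If $U_s=N/2$ this is trivial. Otherwise $U_s=T_{s,N+1}$. Given this time, the first $N$ arrival times are the order statistics of $N$ uniform variables on $(0,U_s)$, and they are independent of the positions.

**Proposition 3.1.** *If $1\le u\le t+1$ and $0<n\le N/(2\sum_{s\le u}q_{s,u})$, then $\gamma_u\le_{\rm cx}\mathsf B_n(\pi_u)$.*

**Proof.** Fix an $\mathbb R^k$-valued $f\in L^1(\pi_u)$ and a convex function $\varphi$. Every convex function on $\mathbb R^k$ is an increasing limit of maxima of finitely many affine functions, so we may assume that $\varphi$ is Lipschitz.

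Choose numbers $a_s\ge2q_{s,u}/N$ with $a_1+\dots+a_u=1/n$, and put $b_s=a_{s+1}+\dots+a_u$. Thus $b_0=1/n$ and $b_u=0$. Define positive functions $\psi_s$ and Markov kernels $\Pi_s$ by

$$\psi_s(x)\,\Pi_s(x,A)=E\Big[I_A(X_u)\prod_{v=s+1}^uw_v(X_v)\,\Big|\,X_s=x\Big].$$

Let $H_s=w_s\psi_s$, so that $H_s\le q_{s,u}\le Na_s/2$. By the Markov property,

$$\int\tau_s(dz\mid x)H_s(z)\Pi_s(z,\cdot)=\psi_{s-1}(x)\Pi_{s-1}(x,\cdot),\qquad \int\pi_0(dx)\psi_0(x)\Pi_0(x,\cdot)=\pi_u.\tag{3.4}$$

To each atom of stage $s$ we attach a *mass*, a *label* and a process:

$$m_{s,i}=\frac{H_s(z_{s,i})}{U_s}\le a_s,\qquad \zeta_{s,i}\sim\Pi_s(z_{s,i},\cdot),\qquad S^{(i)}_{b_s}.$$

The labels and the copies $S^{(i)}_{b_s}$ of $S_{b_s}$ are conditionally independent. Define

$$V_s=E\Big[\varphi\Big(\sum_iS^{(i)}_{b_s}(m_{s,i})\,f(\zeta_{s,i})\Big)\,\Big|\,\mathcal G_s\Big],\qquad 1\le s\le u,\tag{3.5}$$

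where the sum runs over the atoms of stage $s$. Since $b_u=0$ and $\Pi_u(x,\cdot)=\delta_x$, we have $V_u=\varphi((f,\gamma_u))$. It therefore suffices to prove that

$$E[V_s\mid\mathcal G_{s-1}]\le V_{s-1}\quad(2\le s\le u),\qquad EV_1\le E\varphi\big((f,\mathsf B_n(\pi_u))\big).\tag{3.6}$$

Property (T) and (3.4) give $E\sum_im_{s,i}|f(\zeta_{s,i})|=(|f|,\pi_u)$, so all the expectations below are finite.

*Step 1: equalizing the masses.* Regard (3.5) as a function of the masses, with the positions fixed. It is convex in each mass separately. Indeed, after conditioning on all the labels and on the other processes, the $i$th term enters through a convex Lipschitz function of $S^{(i)}_{b_s}(m_{s,i})$, and Lemma 2.2(b) applies.

By Jensen's inequality, applied to one atom at a time, $V_s$ can only increase if each mass $m_{s,i}$ is replaced by $a_sB_i$. Here the $B_i$ are conditionally independent Bernoulli variables with means

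$$\frac{m_{s,i}}{a_s}=\frac N{2U_s}\cdot\frac{2H_s(z_{s,i})}{Na_s}.$$

Atoms with $B_i=0$ drop out of the sum.

By (T), we can realize the $B_i$ by first keeping the points with $T_{s,i}<N/2$, and then keeping each of those independently with probability $2H_s(z_{s,i})/(Na_s)$. Given $\mathcal G_{s-1}$, the retained positions therefore form a Poisson process with intensity $a_s^{-1}H_s(z)\,\tau_s\gamma_{s-1}(dz)$. By (3.3) and (3.4), their labels form a Poisson process with intensity

$$\frac1{a_s}\sum_jm_{s-1,j}\,\Pi_{s-1}(z_{s-1,j},\cdot)\quad\text{if }s\ge2,\qquad \frac{\pi_u}{a_1}\quad\text{if }s=1.\tag{3.7}$$

Each label carries an independent weight with the law of $S_{b_s}(a_s)$.

*Step 2: merging the labels of a family.* Let $s\ge2$. By (3.7), the labels split into independent families, one for each atom $j$ of stage $s-1$. Family $j$ has a Poisson number $\kappa_j$ of members, with mean $m_{s-1,j}/a_s$. Their labels are i.i.d. with law $\Pi_{s-1}(z_{s-1,j},\cdot)$.

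Consider one family, with labels $\zeta_l$ and weights $M_l$ of total $M>0$. Let $W$ be the contribution of all the other families. By convexity,

$$\varphi\Big(W+\sum_lM_lf(\zeta_l)\Big)\le\sum_l\frac{M_l}M\,\varphi\big(W+Mf(\zeta_l)\big).$$

Given $W$ and the weights, the labels $\zeta_l$ are identically distributed. Hence the expectation can only increase if the whole family is given a single label. We do this for each family in turn. The total weight of family $j$ has the law of $S_{b_s}(a_s\kappa_j)$, so

$$E[V_s\mid\mathcal G_{s-1}]\le E\Big[\varphi\Big(\sum_jS^{(j)}_{b_s}(a_s\kappa_j)\,f(\zeta_{s-1,j})\Big)\,\Big|\,\mathcal G_{s-1}\Big].\tag{3.8}$$

*Step 3: composing the branching steps.* Use separate convexity again to replace $a_s\kappa_j$ in (3.8) by $a_s(e_{j,1}+\dots+e_{j,\kappa_j})$, where the $e_{j,l}$ are independent standard exponential variables. The new variable has conditional mean $a_s\kappa_j$ given $\kappa_j$, and it has the law of $S_{a_s}(m_{s-1,j})$. By Lemma 2.2(a), the weight of family $j$ becomes $S_{b_{s-1}}(m_{s-1,j})$. The resulting expectation is $V_{s-1}$, which proves the first inequality in (3.6).

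*Step 4: the first stage.* For $s=1$, Step 1 gives a Poisson process of labels with intensity $\pi_u/a_1$ and independent weights $S_{b_1}(a_1)$. Replace each argument $a_1$ by $a_1$ times an independent standard exponential variable. As before, this increases the expectation. By Lemma 2.2(c), the labels with nonzero weight now form a Poisson process with intensity $\pi_u/b_0=n\pi_u$, and their weights are independent and exponential with mean $1/n$. This weighted point process is $\mathsf B_n(\pi_u)$, which proves the second inequality in (3.6). ∎

### 3.3. Proof of Theorem 3.1

We build the filter from the auxiliary system. If no stage before $s$ has overflowed, put $\bar x_s^{(i)}=z_{s,i}$ for $i\le N$. After the first overflow, continue the filter with independent randomness.

If no stage before $s$ has overflowed, then $\gamma_{s-1}$ is proportional to $\bar\pi_{s-1}^N$, so the positions $z_{s,i}$ are conditionally i.i.d. with law $\tau_s\bar\pi_{s-1}^N$. The process just defined is therefore a bootstrap filter.

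Let $\gamma=\gamma_{t+1}$, and let $\Omega$ be the event that no stage overflows and $(1,\gamma)\ge1/2$. Then (b) holds, and (a) follows from Proposition 3.1 and (3.2).

For (c), write $T_{s,N+1}=G_s/(1,\gamma_{s-1})$, where $G_s$ is a gamma variable with shape $N+1$. An overflow at stage $s$ requires either $G_s<3N/4$ or $(1,\gamma_{s-1})>3/2$. Chernoff's bound and $N\ge2n$ give

$$P\{G_s<3N/4\}\le e^{-N(\log(4/3)-1/4)}\le e^{-N/27}\le e^{-n/20}.$$

By Proposition 3.1, (3.2) and Lemma 2.2(d), each of the events $\{(1,\gamma_u)>3/2\}$, $1\le u\le t$, has probability at most $e^{-n/20}$. The same is true of $\{(1,\gamma)<1/2\}$. Adding these $2(t+1)$ bounds gives (c).

Finally, (b) implies

$$I_\Omega\|\pi_t^N-\pi_t\|_{\mathcal F}\le2\sup_{f\in\mathcal F}\big|(f-(f,\pi_t),\gamma)\big|.$$

For finite $\mathcal F$, (3.1) follows from (a). The general case follows by monotone convergence. ∎

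**Remark 3.1.** The proof uses only Markov kernels and positive bounded potentials. The theorem therefore applies to other Feynman–Kac particle systems with multinomial resampling, including guided filters with positive bounded weights.

### 3.4. The size of the independent sample

Multiplying the one-step bounds $\|w_s\|_\infty$ gives an estimate of $\Lambda_t$ that is exponential in $t$. For observations generated by the model, the growth is often linear.

**Proposition 3.2.** *Suppose that, for some $\ell\ge1$ and all $s$, $x$ and $y$,*

$$g_s(y\mid x)\le\bar g_s(y),\qquad \tau_{s,s+\ell}(\cdot\mid x)\le\bar\tau_s(\cdot),$$

*where $\int\bar g_s(y)\,dy\le L_1$ and the measure $\bar\tau_s$ has total mass at most $L_2$. If $Y_{1:t}$ is generated by the model and $\eta>0$, then $\Lambda_t\le1+L_1^\ell L_2\,t/\eta$ outside an event of probability at most $\eta$.*

**Proof.** Put $v=t+\ell$. For $s\le t$ and every $x$,

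$$p(y_{s:v}\mid X_s=x)\le\bar p_s(y_{s:v}):=\prod_{j=s}^{s+\ell-1}\bar g_j(y_j)\int\bar\tau_s(dz)\,p(y_{s+\ell:v}\mid X_{s+\ell}=z).$$

The integral of $\bar p_s$ is at most $L_1^\ell L_2$. Denote its marginals by the same symbol. For $u\ge s$ let $M_{s,u}=\bar p_s(Y_{s:u})/p(Y_{s:u}\mid Y_{1:s-1})$, and for $u<s$ let $M_{s,u}$ be the integral of $\bar p_s$.

Each $M_{s,u}$ is a nonnegative martingale in $u$ for the filtration of the observations, and $q_{s,u}\le M_{s,u}$ for $u\ge s$. The claim follows from Doob's maximal inequality for $\sum_{s\le t}M_{s,u}$, whose mean is at most $L_1^\ell L_2t$. ∎

The hypothesis holds, for example, when the observation densities and the $\ell$-step transition densities are bounded and the spaces are compact. The chain may be periodic or reducible. In such models, by Remark 2.1, $N$ ancestral lines are as accurate as a weighted sample of order $N/t$ independent posterior trajectories, once $N$ is large compared with $t\log t$.

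## 4. Uniformity in time and a converse

### 4.1. A time-uniform comparison

For the marginal at the current time, forgetting removes the dependence on $t$. We use the classical assumption of [9]. It allows the one-step transition kernels to be singular.

**A.2.** There are $\ell\ge1$ and $\epsilon\in(0,1)$ such that $\tau_{s,s+\ell}(\cdot\mid x)\ge\epsilon\,\tau_{s,s+\ell}(\cdot\mid x')$ and $g_s(x)\ge\epsilon\,g_s(x')$ for all $s$, $x$ and $x'$.

**Theorem 4.1.** *Under A.2 there are constants $C,c>0$, depending only on $\ell$ and $\epsilon$, with the following property. For all $t,N\ge1$ there is an event $\Omega$ with $P(\Omega^{\mathsf c})\le Ce^{-cN}$ such that, for every countable $\mathcal F\subset L^1(\pi_t)$,*

$$I_\Omega\,\|\pi_t^N-\pi_t\|_{\mathcal F}\preceq C\,\|\mathsf R_N(\pi_t)\|_{\mathcal F}.$$

**Proof.** We may assume that $(f,\pi_t)=0$ for all $f\in\mathcal F$, and we omit the subscript $\mathcal F$. Define

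$$Q_{s,u}(x,A)=E\Big[I_A(X_u)\prod_{j=s+1}^ug_j(X_j)\,\Big|\,X_s=x\Big].$$

Let $\Phi_{s,t}(\mu)$ be the normalization of $\int\mu(dx)Q_{s,t}(x,\cdot)$, and put $P_{s,t}(x,\cdot)=\Phi_{s,t}(\delta_x)$. With $\theta=\epsilon^{\ell+1}$, assumption A.2 gives

$$Q_{s,s+\ell}(x,\cdot)\le\theta^{-1}Q_{s,s+\ell}(x',\cdot)\qquad\text{for all }x,x'.\tag{4.1}$$

Let $v=\max\{t-\ell,0\}$ and $\nu=\Phi_{v,t}(\bar\pi_v^N)$. Then $\nu\le\theta^{-2}\pi_t$. This follows from (4.1) if $v>0$, and $\nu=\pi_t$ if $v=0$. We decompose the error as

$$\pi_t^N-\pi_t=(\pi_t^N-\nu)+\sum_{s=1}^v\Delta_s,\qquad \Delta_s=\Phi_{s,t}(\bar\pi_s^N)-\Phi_{s-1,t}(\bar\pi_{s-1}^N).\tag{4.2}$$

*The last $\ell$ steps.* Condition on $\bar\pi_0^N,\dots,\bar\pi_v^N$. The subsequent particles form a bootstrap filter with initial law $\bar\pi_v^N$, horizon at most $\ell$ and target $\nu$. For this filter, the constant in (2.1) is at most $\Lambda=1+\ell\epsilon^{-\ell}$. Theorem 3.1 with $n=\theta^2N/(2\Lambda)$ gives an event $\Omega$ of the required probability and, conditionally,

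$$I_\Omega\|\pi_t^N-\nu\|\preceq2\|\mathsf R_n(\nu)\|.$$

The measure $\mathsf R_n(\nu)$ is the difference between $\mathsf B_n(\nu)-\nu$ and its conditional expectation given $K$ and the weights. Hence $\|\mathsf R_n(\nu)\|\preceq2\|\mathsf B_n(\nu)-\nu\|$ by (O1) and (O2).

Since $n\nu\le N\pi_t$, we can obtain $N(\mathsf B_N(\pi_t)-\pi_t)$ from $n(\mathsf B_n(\nu)-\nu)$ by adding an independent compensated Poisson sum. Using (O2) and the centring of $\mathcal F$, we conclude that

$$I_\Omega\|\pi_t^N-\nu\|\preceq\frac{8\Lambda}{\theta^2}\,\|\mathsf R_N(\pi_t)\|.\tag{4.3}$$

*The earlier steps.* Fix $1\le s\le v$ and condition on $\bar\pi_0^N,\dots,\bar\pi_{s-1}^N$. Let $H(x)$ be $g_s(x)$ times the total mass of $Q_{s,t}(x,\cdot)$. By A.2 and (4.1), we can rescale $H$ so that $\epsilon\theta\le H\le1$. Put $\nu_s=\Phi_{s-1,t}(\bar\pi_{s-1}^N)$. Then

$$\Delta_s=\frac{\sum_iD(\bar x_s^{(i)})}{\sum_iH(\bar x_s^{(i)})},\qquad D(x)=H(x)\big(P_{s,t}(x,\cdot)-\nu_s\big),$$

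and the measures $D(\bar x_s^{(i)})$ are conditionally i.i.d. and centred.

Under its law weighted by $g_{s+1}\cdots g_t$, the chain is again Markov. By (4.1), the rows of each of its $\ell$-step kernels differ by a factor of at most $\theta^{-2}$. Each such kernel therefore contracts total variation by $1-\theta^2$. In addition, $P_{v,t}(z,\cdot)\le\theta^{-2}\pi_t$ for every $z$, and $\nu_s$ is a mixture of the measures $P_{s,t}(x',\cdot)$. It follows that $D(x)$ has a jointly measurable density $d(x,z)$ w.r.t. $\pi_t(dz)$, with

$$|d(x,z)|\le c_s:=2\theta^{-2}(1-\theta^2)^{\lfloor(v-s)/\ell\rfloor}.$$

Let $Z_1,\dots,Z_N$ be i.i.d. with law $\pi_t$, independent of the particles. Then $D(x)=E[d(x,Z_i)\delta_{Z_i}]$, and (O2) and (O3) yield

$$\Big\|\sum_iD(\bar x_s^{(i)})\Big\|\preceq2\Big\|\sum_i\sigma_i\,d(\bar x_s^{(i)},Z_i)\,\delta_{Z_i}\Big\|\preceq2c_s\Big\|\sum_i\sigma_i\delta_{Z_i}\Big\|\preceq4c_s\Big\|\sum_i(\delta_{Z_i}-\pi_t)\Big\|.$$

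Write $N\mathsf R_N(\pi_t)$ as a sum of $N$ independent copies of $\mathsf R_1(\pi_t)$, and let $Z_i$ be the first term of the sequence of draws that defines the $i$th copy. The conditional expectation of this sum given $Z_1,\dots,Z_N$ is $(1-e^{-1})\sum_i(\delta_{Z_i}-\pi_t)$. Therefore, by (O2),

$$\|\Delta_s\|\preceq\frac{8c_s}{\epsilon\theta}\,\|\mathsf R_N(\pi_t)\|.\tag{4.4}$$

Since $\sum_sc_s\le2\ell\theta^{-4}$, the theorem follows from (4.2)–(4.4) and (O1). ∎

**Remark 4.1.** The bounds on $H$ also show that $\Lambda_t\le1+t\epsilon^{-(\ell+2)}$ under A.2. In this case Theorem 3.1 holds on the path space with $n$ of order $N/t$ for every sequence of observations.

### 4.2. A converse inequality

**Theorem 4.2.** *Fix $t\ge1$ and put*

$$c=\frac1{2(t+1)}\prod_{s=1}^t\frac1{\|w_s\|_\infty},\qquad k=\lceil cN\rceil.$$

*Let $Z_1,\dots,Z_k$ be i.i.d. with law $\pi_t$. For every countable $\mathcal F\subset L^1(\pi_t)$ and every $x>0$,*

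$$P\Big\{\Big\|\sum_{i=1}^k\sigma_i(\delta_{Z_i}-\pi_t)\Big\|_{\mathcal F}>x\Big\}\le\frac{12}c\,P\Big\{N\|\pi_t^N-\pi_t\|_{\mathcal F}>\frac x{20}\Big\}.$$

**Proof.** We carry out each resampling draw as follows. Propose a uniform index $j$ and accept it with probability $g_s(\bar x_s^{(j)})/\|g_s\|_\infty$. In case of rejection, draw from $\bar\pi_s^N$. The result has law $\bar\pi_s^N$. Each mutation and each acceptance decision is driven by its own uniform variable.

Following the *proposed* indices backwards from each final particle gives $N$ lineages, which do not depend on the positions. Two given lineages reach the same initial index with probability at most $t/N$. By the Cauchy–Schwarz and Jensen inequalities, the expected number of distinct initial indices reached is at least $N/(t+1)$. Using only the proposals, select one lineage for each such index. The selected lineages are disjoint.

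Along each selected lineage, run a copy of the chain using the initial point and the uniform variables of that lineage. Call the lineage *good* if all $t$ acceptance tests succeed for this copy. Given the proposals, the copies are independent, and each is good with probability $\prod_s\|w_s\|_\infty^{-1}$. The endpoint of a good copy has law $\pi_t$, and it coincides with the corresponding final particle.

The number $J\le N$ of good lineages satisfies $EJ\ge2cN$, so $P\{J\ge k\}\ge c$. Conditionally on $\{J\ge k\}$, the first $k$ good endpoints are i.i.d. with law $\pi_t$. Adding the remaining particles with their own signs reduces the tail probability by a factor of at most two, by symmetry. Writing $\mu_i=\delta_{x_t^{(i)}}-\pi_t$, we obtain

$$c\,P\Big\{\Big\|\sum_{i=1}^k\sigma_i(\delta_{Z_i}-\pi_t)\Big\|_{\mathcal F}>x\Big\}\le2P\Big\{\Big\|\sum_{i=1}^N\sigma_i\mu_i\Big\|_{\mathcal F}>x\Big\}.$$

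Given $\bar\pi_t^N$, the $\mu_i$ are i.i.d. Given also the signs, $\sum_i\sigma_i\mu_i$ is a difference of two sums of at most $N$ of them. Montgomery-Smith [24] proved that partial sums $\Sigma_j$ of i.i.d. random vectors satisfy $P\{\|\Sigma_j\|>y\}\le3P\{\|\Sigma_N\|>y/10\}$ for $j\le N$. Applying this to both sums with $y=x/2$, first for finite subclasses of $\mathcal F$, completes the proof. ∎

### 4.3. Two examples

**Example 4.1 (the sample size).** Let $X_s=(\vartheta,B_s)$, where $\vartheta$ is static and the $B_s$ are i.i.d. Bernoulli variables with mean $p_0$, independent of $\vartheta$. Let $g_s=B_s+\eta(1-B_s)$ with $0<\eta<1$.

For a bounded function $f$ of $\vartheta$, the central limit theorem [5] gives the asymptotic variance $(1+tEw_1^2)\operatorname{Var}f(\vartheta)$. Thus (3.1), with $P(\Omega)\to1$, requires

$$n\le\frac{(8+o(1))N}{1+tEw_1^2}.$$

Here $\Lambda_t=1+t\|w_1\|_\infty$, and both $Ew_1^2$ and $\|w_1\|_\infty$ tend to $1/p_0$ as $\eta\to0$. So the value $n=N/(2\Lambda_t)$ cannot be increased by a factor larger than $16$, whatever $t$ and $p_0$ are.

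**Example 4.2 (the weights).** Let $\pi_0$ be uniform on $[0,1]$, and take $t=1$, $X_1=X_0$ and $g_1\equiv1$. Let $\mathcal F$ consist of the indicators of $N^3$ equal subintervals. Then $\rho(N)=O(1)$.

However, with probability tending to one, some particle is resampled a number of times of order $\log N/\log\log N$. Hence no constant multiple of an unweighted sample dominates the filter for all $\mathcal F$. Moreover, the logarithm in Lemma 2.1(b) is sharp up to a factor $\log\log N$.

## 5. Applications

In Sections 5.1 and 5.2, the pair $(n,\Omega)$ is given by Theorem 3.1, with an integer $n\ge2$. Under A.2 we may instead take $n=N$ and the event of Theorem 4.1. The constants below then also depend on $\ell$ and $\epsilon$, but not on $t$.

Both theorems pass to images under measurable maps. So we may let $\pi_t$ and $\pi_t^N$ denote marginals on $\mathbb R^d$. With Theorem 3.1, these can describe the current state, a past state or a static parameter.

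### 5.1. Kernel density estimation

Suppose that $\pi_t$ has a density $p_t$, and fix $\beta>0$. Let $\phi$ be a smooth, compactly supported function with integral one, whose moments of orders $1,\dots,\lceil\beta\rceil-1$ vanish. Put $\phi_h=h^{-d}\phi(\cdot/h)$ and $p_t^{N,h}=\phi_h*\pi_t^N$.

**Corollary 5.1.** *(a) Suppose that the Hölder norm of order $\beta$ of $p_t$ is at most $M$. Let $h=(\log n/n)^{1/(2\beta+d)}$ and let $\alpha$ be a multi-index with $|\alpha|<\beta$. With probability at least $1-n^{-2}-P(\Omega^{\mathsf c})$,*

$$\sup_{x\in\mathbb R^d}\big|D^\alpha p_t^{N,h}(x)-D^\alpha p_t(x)\big|\le C\Big(\frac{\log n}n\Big)^{\frac{\beta-|\alpha|}{2\beta+d}}.$$

*(b) Suppose that $\int|\phi_h*p_t-p_t|\le Mh^\beta$ for all $h\le1$ and that $\int\|x\|^{d+1}p_t(x)\,dx\le M$. For $h=n^{-1/(2\beta+d)}$,*

$$E\Big[I_\Omega\int|p_t^{N,h}-p_t|\Big]\le Cn^{-\frac\beta{2\beta+d}}.$$

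*The constants depend only on $\beta$, $d$, $M$ and $\phi$.*

**Proof.** (a) Take $\mathcal F=\{(D^\alpha\phi)((x-\cdot)/h):x\in\mathbb Q^d\}$. These functions are uniformly bounded, with second moments at most $Ch^d$ under $\pi_t$.

For any probability measure $\lambda$, the class is covered by $C\eta^{-d-2}$ balls of radius $\eta$ in $L^2(\lambda)$. To see this, tile $\mathbb R^d$ by cubes of side $h$. At most $C\eta^{-2}$ cubes contain the centre of a function of norm larger than $\eta$, and each such cube needs $C\eta^{-d}$ balls.

For a bounded class with uniformly polynomial covering numbers and second moments at most $v\le1$, the standard maximal inequality [16, Corollary 3.5.8] gives $\rho(k)\le C(\sqrt{kv\log(2/v)}+\log(2/v))$. Here it yields

$$\rho(k)\le C\big(\sqrt{kh^d\log n}+\log n\big).$$

Parts (a) and (c) of Lemma 2.1, with $p=2\log n$, show that

$$\big\|\,\|\mathsf R_n(\pi_t)\|_{\mathcal F}\big\|_p\le C\Big(\sqrt{\frac{h^d\log n}n}+\frac{\log^2n}n\Big)\le C'\sqrt{\frac{h^d\log n}n}.$$

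Apply the comparison theorem with $\Psi(y)=y^p$, then Markov's inequality, and multiply by $h^{-d-|\alpha|}$. The bias is at most $Ch^{\beta-|\alpha|}$ by Taylor's formula.

(b) The seminorm $\mu\mapsto\int|\phi_h*\mu|$ is a countable supremum of integrals of bounded functions. Moreover,

$$E\int|\phi_h*\mathsf R_n(\pi_t)|\le\sqrt{\frac2n}\int\sqrt{\phi_h^2*p_t}\le\frac C{\sqrt{nh^d}}.$$

The last step is the Cauchy–Schwarz inequality with weight $1+\|x\|^{d+1}$. Adding the bias gives the result. ∎

These are the classical minimax rates for independent samples of size $n$ [16]. For fixed $t$, the probabilities of failure in (a) are summable in $N$, so the rate holds almost surely. For a Lipschitz density it is $(\log N/N)^{1/(d+2)}$ on all of $\mathbb R^d$, compared with $N^{-(1-\varepsilon)/(4d+2)}$ on growing cubes in [8]. The bound for $\alpha=0$ also controls maximum a posteriori estimation, since any maximizer $\hat x$ of $p_t^{N,h}$ satisfies $\sup p_t-p_t(\hat x)\le2\|p_t^{N,h}-p_t\|_\infty$.

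### 5.2. Wasserstein distance

**Corollary 5.2.** *If $d\ge3$ and $\int\|x\|^2\pi_t(dx)\le M$, then $E[I_\Omega W_1(\pi_t^N,\pi_t)]\le Cn^{-1/d}$, where $C$ depends only on $d$ and $M$.*

**Proof.** By duality, $W_1$ is a seminorm $\|\cdot\|_{\mathcal F}$ for a countable class of Lipschitz functions. Under the stated assumptions, [15, Theorem 1] gives $\rho(k)\le Ck^{1-1/d}$. Apply Lemma 2.1(a). ∎

### 5.3. Uniform limit theorems

A class $\mathcal F$ is called $\pi_t$-*Donsker* if the empirical process of an i.i.d. sample from $\pi_t$ converges in law in $\ell^\infty(\mathcal F)$ to a tight limit.

**Theorem 5.1.** *Fix $t\ge1$. Let $\mathcal F\subset L^2(\pi_t)$ be countable, with $\sup_{f\in\mathcal F}|f(x)-(f,\pi_t)|<\infty$ for every $x$.*

*(a) The process $\sqrt N(\pi_t^N-\pi_t)$ converges in law in $\ell^\infty(\mathcal F)$ to a tight limit if, and only if, $\mathcal F$ is $\pi_t$-Donsker.*

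*(b) If $\mathcal F$ is uniformly bounded and $0<a<1$, then $E\|\pi_t^N-\pi_t\|_{\mathcal F}=O(N^{-a})$ if, and only if, the same is true for the empirical measure of $N$ independent draws from $\pi_t$.*

**Proof.** We use Theorem 3.1 with $n=\lfloor N/(2\Lambda_t)\rfloor$.

(a) Suppose that $\mathcal F$ is Donsker. The finite-dimensional central limit theorem for the filter is classical for bounded functions [5, 9]. It extends to $L^2(\pi_t)$ by approximation, because (3.1) gives

$$E\big[I_\Omega(f,\pi_t^N-\pi_t)^2\big]\le\frac{8\operatorname{Var}_{\pi_t}(f)}n.$$

Let $\mathcal F_\delta$ be the class of differences of two elements of $\mathcal F$ with standard deviation less than $\delta$, and let $\rho_\delta$ be the corresponding function $\rho$. A Donsker class is totally bounded for the standard deviation semimetric and satisfies $\lim_{\delta\to0}\limsup_k\rho_\delta(k)/\sqrt k=0$ [26, Corollary 2.3.12].

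Thus, for each $\eta>0$, there are $\delta>0$ and $B<\infty$ with $\rho_\delta(k)\le\eta\sqrt k+B$ for all $k$. By (3.1) and Lemma 2.1(a),

$$\limsup_N\sqrt N\,E\big[I_\Omega\|\pi_t^N-\pi_t\|_{\mathcal F_\delta}\big]\le4\eta\sqrt{2\Lambda_t}.$$

Since $P(\Omega)\to1$, the particle process is asymptotically equicontinuous, and it converges.

Conversely, suppose that the particle process converges to a tight limit. A sequence of processes with tight marginals is asymptotically tight if, and only if, its oscillations within the cells of suitable finite partitions of $\mathcal F$ are asymptotically arbitrarily small in probability [26, Theorem 1.5.6]. Apply Theorem 4.2 to the class of differences within cells. Since $k=\lceil cN\rceil$ runs through all positive integers, the process

$$\frac1{\sqrt k}\sum_{i=1}^k\sigma_i(\delta_{Z_i}-\pi_t)$$

is asymptotically tight. Its finite-dimensional distributions converge, so it converges in law to a tight limit. By the multiplier central limit theorem [26, Theorem 2.9.2], this is equivalent to $\mathcal F$ being Donsker.

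(b) If $\rho(k)=O(k^{1-a})$, use (3.1) and Lemma 2.1(a). The contribution of $\Omega^{\mathsf c}$ is exponentially small because $\mathcal F$ is bounded. For the converse, integrate the inequality of Theorem 4.2 over $x$ and use (O3). ∎

## 6. Summary

We have shown that the error of the bootstrap filter is dominated, in every seminorm at once, by the error of an exponentially weighted independent sample from the posterior distribution. The result requires no regularity of the transition kernels, holds on the path space and gives a sample size that is optimal up to a universal factor. Under mixing, the comparison for the current state is uniform in time. Together with the converse inequality, it shows that particles and independent samples have the same polynomial rates of uniform convergence and the same Donsker classes.

The comparison controls convex losses up to constants. It does not identify exact asymptotic constants, and it does not by itself cover nonlinear procedures such as cross-validation. The proof uses multinomial resampling through property (T). We do not know whether stratified or systematic resampling admits a comparison with the same sample size.

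## Appendix A: Proof of Lemma 2.1

Parts (a) and (b) follow the usual proof of multiplier inequalities [22, 19]. Write $e_j=\int_0^\infty I_{\{e_j>x\}}\,dx$. The number $K_x$ of indices $j\le K$ with $e_j>x$ is Poisson with mean $ne^{-x}$, and it is independent of the $Z_j$. Hence

$$nER\le\int_0^\infty E\rho(K_x)\,dx,\qquad \int_0^\infty P\{K_x\ge1\}\,dx\le\int_0^\infty\min\{1,ne^{-x}\}\,dx=1+\log n.$$

Part (a) follows from $\rho(0)=0$ and $EK_x^a\le(ne^{-x})^a$. For part (b), the function $\rho$ is nondecreasing and subadditive, so $\rho(k)\le\rho(n)(I_{\{k\ge1\}}+k/n)$.

For part (c) we use Adamczak's inequality [1, Theorem 4]. In moment form, it states that independent centred terms $\mu_i$ satisfy

$$\bigg\|\,\Big\|\sum_i\mu_i\Big\|_{\mathcal F}\bigg\|_p\le C\bigg(E\Big\|\sum_i\mu_i\Big\|_{\mathcal F}+\Big(p\sup_{f\in\mathcal F}\sum_iE(f,\mu_i)^2\Big)^{1/2}+p\,\Big\|\max_i\|\mu_i\|_{\mathcal F}\Big\|_{\psi_1}\bigg),$$

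where $\|\cdot\|_{\psi_1}$ is the exponential Orlicz norm.

The measure $n\mathsf R_n(\nu)$ is a sum of $n$ independent copies $\mu_i$ of $\mathsf R_1(\nu)$. They satisfy $E(f,\mu_i)^2\le2v$. Moreover, $\|\mu_i\|_{\mathcal F}$ is at most $2b$ times a variable with the law of $S_1(1)$, which has an exponential tail. The last Orlicz norm is therefore at most $Cb\log(n+1)$. ∎

## Appendix B: Proof of Lemma 2.2

Put $\lambda'=\lambda/(1+b\lambda)$. Parts (a) and (c) follow from (2.2) and the identities

$$\frac{\lambda'}{1+a\lambda'}=\frac\lambda{1+(a+b)\lambda},\qquad \frac1{1+a\lambda'}=\frac b{a+b}+\frac a{a+b}\cdot\frac1{1+(a+b)\lambda}.$$

For (b), fix $\delta>0$ and let $\Delta\ge0$ be an independent copy of $S_b(\delta)$. Then

$$E\varphi(S_b(m+\delta))-E\varphi(S_b(m))=E\big[\varphi(S_b(m)+\Delta)-\varphi(S_b(m))\big].$$

The right-hand side is nondecreasing in $m$, because $S_b$ is nondecreasing and $\varphi$ is convex. A continuous function with nondecreasing increments is convex.

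For (d), the hypothesis gives $Ee^{\lambda M}\le\exp(n\lambda/(n-\lambda))$ for all $\lambda<n$. Take $\lambda=n(1-x^{-1/2})$ in Chernoff's inequality. This bounds the upper tail at $x>1$, and the lower tail at $x<1$, by $\exp(-n(\sqrt x-1)^2)$. For $x=3/2$ and for $x=1/2$ we have $(\sqrt x-1)^2>1/20$. ∎
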